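# The Leading Term of Bayes Factors Based on Poolable Summaries and Estimating Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the term of order $n$ in log Bayes factors that are conditional on a summary of $n$ i.i.d. observations. Call a summary poolable if it ignores the order of the data and can be computed for a combined sample from the summaries of its parts. For every poolable summary, and any two distributions with finite Kullback–Leibler divergence, the log likelihood ratio of the summary divided by $n$ converges almost surely to the value of an information projection. This value is attained by a product of one-observation factors that can be read from the summary. No density, lattice or moment condition is needed. We deduce the optimal error exponent for choosing between two mutually absolutely continuous distributions. Under support and continuity conditions, we also deduce the exponential rate of the Bayes factor for convex nonparametric models and compact parametric models, even when all models are wrong. Finally, we treat bounded, smooth estimating equations with a unique regular root and a continuous component. For bounded densities, interior parameter sets and nonparametric priors of full support, the leading term is a cost function of the estimate that does not depend on the prior. This cost and the Wald cost of Jiang and Liu can rank two models in opposite orders.

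Keywords: Bayes factor; Cost functions; Estimating equations; Information projection; Misspecification; Model selection; Partial posterior; Summary statistics.

AMS classification codes: 62F15; 62B10; 60F10

## 1 INTRODUCTION

Models often have to be compared from the output of an analysis, because the raw data are unavailable or no likelihood has been specified. For an asymptotically normal estimate $\hat\beta$, Jiang and Liu (2004) assigned to a model $M$ of dimension $d_M$ the cost $C(M)=W(M)+d_M\log n$, where $W(M)$ is the Wald statistic. They proved that minimizing it is consistent. They also interpreted $C(M_1)-C(M_2)$ as an approximation to $-2\log \mathrm{PBF}_{12}$, where
$$\mathrm{PBF}_{12}=P(\hat\beta\mid M_1)/P(\hat\beta\mid M_2)$$
is the *partial Bayes factor*. The same quantity is the target of approximate Bayesian computation at zero tolerance (Marin et al., 2014).

That interpretation replaces the density of $\hat\beta$ by a normal density. Under a wrong model, however, the observed estimate is on the order of $\sqrt n$ standard errors from its center, and asymptotic normality says nothing about its density there. Such models produce the largest term of the cost, of order $n$. *What is the true term of order $n$, and can it be found without deriving the distribution of the summary, or even specifying a likelihood?*

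**Example** (*Poisson regression with random effects*). Jiang and Liu motivate their method by a Poisson regression with an unknown random effect. Suppose the random effect is lognormal, and a candidate model wrongly omits a continuous covariate. The Wald cost assigns this model a relative probability of about $e^{-cn}$, with $c>0$. We show in Section 5.1 that, if the prior on its intercept is wide enough, the partial Bayes factor against it does not grow exponentially at all.

In this paper we answer the question for two classes of summaries of i.i.d. data.

The main result (Theorem 1) covers all poolable summaries, of finite or infinite dimension, assuming only a finite divergence between the two distributions. Its proof rests on a simple observation. A short block of dependent observations can reproduce the distribution of a summary exactly. Shuffling many such blocks together leaves the summary unchanged but removes the entropy cost of the dependence.

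The second class consists of roots of smooth estimating equations with a continuous component. For bounded equations we obtain the replacement for the Wald term (Theorem 5). Like that term, it needs neither a likelihood nor the raw data.

Section 2 gives the results for two distributions, and Section 3 extends them to composite models. Section 4 treats estimating equations. Examples are in Section 5, and proofs are in the Appendix.

## 2 EVIDENCE IN A POOLABLE SUMMARY

Let $X_1,X_2,\dots$ be i.i.d. with true distribution $P$. All spaces are standard Borel. We write $Pf=\int f\,dP$, and $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

A sequence of statistics $T_n=T_n(X_1,\dots,X_n)$ is *poolable* if each $T_n$ is symmetric and there are measurable maps $\Phi_{m,n}$ with
$$T_{m+n}(x,y)=\Phi_{m,n}\{T_m(x),T_n(y)\},\qquad x\in\mathcal X^m,\ y\in\mathcal X^n .$$
Examples are sample moments and covariance matrices, extreme values, marginal tables, unlinked marginal samples, and any combination of these.

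Let $P_{[n]}$ be the law of $T_n$ under $P^n$. The evidence for $P$ against a competitor $Q$ is
$$\ell_n=\ell_n(Q)=\log\frac{dP_{[n]}}{dQ_{[n]}}(T_n).$$

Two definitions are needed to describe its limit. First, a distribution $R$ *imitates* $P$ if, for some $m$, there is an exchangeable law $\rho$ on $\mathcal X^m$ such that

- each coordinate has law $R$, and $D(\rho\|R^m)<\infty$;
- $T_m$ has the same law under $\rho$ as under $P^m$.

For the sample sum, the uniform law on $\{0,2\}$ imitates the point mass at 1, by means of the pairs $(0,2)$ and $(2,0)$. The class of imitations does not depend on $Q$. Put
$$K(P,Q)=\inf\{D(R\|Q): R\text{ imitates }P\}.\tag{1}$$

Second, a measurable $\chi:\mathcal X\to[0,\infty)$ is *multiplicative* for $Q$ if, for every $m$, the product $\prod_{i\le m}\chi(x_i)$ equals a measurable function of $T_m(x)$, $Q^m$-almost everywhere. Denote the class of these functions by $\mathrm{Mult}(Q)$. It depends on $Q$ only through its null sets.

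**Theorem 1** (*Growth of the Evidence*). *Let $T_n$ be poolable and let $D(P\|Q)<\infty$.*

*(i) We have $\ell_n/n\to K(P,Q)$ almost surely, and $D(P_{[n]}\|Q_{[n]})/n\to K(P,Q)$.*

*(ii) The limit has the dual form*
$$K(P,Q)=\max\{P\log\chi:\ \chi\in\mathrm{Mult}(Q),\ Q\chi\le1\}.\tag{2}$$

*(iii) Draw $T_n$ under $P$, and then simulate a sample from $Q^n$ conditionally on this value of $T_n$. There is a maximizer $\chi^*$ in (2) such that, for each $m$, the law of the first $m$ simulated observations converges in total variation to $(\chi^*Q)^m$.*

Thus $\ell_n=\sum_i\log\chi^*(X_i)+o(n)$ almost surely. To leading order, the only evidence in a poolable summary comes from averages that it determines exactly. An intractable likelihood calculation is thereby reduced to a functional equation.

The same principle governs the probability of misselection. Let $e_n$ be the smallest sum of the two error probabilities among rules that choose between $P$ and $Q$ from $T_n$.

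**Theorem 2** (*Optimal Rate of Misselection*). *Let $T_n$ be poolable, and let $P$ and $Q$ be mutually absolutely continuous. Then*
$$\lim_{n\to\infty}-\frac1n\log e_n=\sup_{g,\ 0<\alpha<1}\ \min\{-\log Pe^{-(1-\alpha)g},\ -\log Qe^{\alpha g}\},\tag{3}$$
*where $g$ ranges over real functions with $e^g\in\mathrm{Mult}(Q)$. Every smaller exponent is achieved by a rule that selects according to the sign of $\sum_i g(X_i)$.*

### 2.1 Related Works

Clarke and Ghosh (1995) proved asymptotic normality of the posterior given a mean by using local limit theorems. The closest work on model choice is Marin et al. (2014), who allow general summaries and dependent data. They bound the marginal likelihood of a model that cannot match the limit of the summary by a negative power of the convergence rate. They explicitly leave uncovered the case in which neither model matches it. For our classes of summaries and models, Theorems 3 and 5 give the exact exponential rate, including in that case.

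When $T_n$ is the whole unordered sample, Theorem 1 reduces to the strong law, and Theorem 2 to the result of Chernoff (1952). Theorem 3 is then related to Berk (1966), and its duality formula to the reverse information projection (Grünwald, de Heide and Koolen, 2024; Larsson, Ramdas and Ruf, 2025).

Several particular summaries have been treated by methods specific to them. For means and M-estimates with suitable densities and exponential moments, the rate follows from saddlepoint approximations (Daniels, 1954; Almudevar, Field and Robinson, 2000). Theorem 4 has that classical rate, but it does not require a saddlepoint to exist. For unlinked samples and the associated permanents, see Mukherjee (2016), Harchaoui, Liu and Pal (2020), and Jiao, Wu and Xu (2025). We know of no earlier result identifying the rate for an arbitrary poolable summary.

Several ingredients are borrowed. Multiplicative functions of semigroup-valued statistics are central to the de Finetti theory of Ressel (1985) and Lauritzen (1988). The passage from small entropy to asymptotic independence in Lemma 2 follows Csiszár (1984), and the almost sure bounds follow the sandwich method of Algoet and Cover (1988). Han and Niles-Weed (2024) study the related fact that permutation mixtures are nearly independent. The lower bound on marginal likelihoods is the argument of Schwartz (1965). Honda and Takemura (2012) minimize a divergence over all distributions with given moments, as we do in Section 4, in a study of bandit problems.

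## 3 RELATION TO THE BAYES FACTOR

A model is now a class $\mathcal Q$ of distributions with a prior $\pi$. Let $B_n(\pi)$ be the density, evaluated at $T_n$, of the absolutely continuous part of $\int Q_{[n]}\,\pi(dQ)$ with respect to $P_{[n]}$. Then $\mathrm{PBF}_{12}=B_n(\pi_1)/B_n(\pi_2)$. Put
$$K(P,\mathcal Q)=\inf_{Q\in\mathcal Q}K(P,Q).$$

We say that $\pi$ *fills* $\mathcal Q$ if it is concentrated on the total variation closure of $\mathcal Q$, and
$$\pi\{Q:D(Q_1\|Q)<\delta\}>0\quad\text{for all }Q_1\in\mathcal Q,\ \delta>0 .$$
This is the usual Kullback–Leibler support condition. We consider two kinds of models.

**(A)** *Convex models.* The class $\mathcal Q$ is convex and $\pi$ fills it. Some $Q_0\in\mathcal Q$ dominates all other members, and $P$ has a bounded density with respect to $Q_0$.

**(B)** *Compact parametric models.* The class is $\{Q_\theta\}$, where $\theta$ ranges over a compact metric space on which $\pi$ has full support. The $Q_\theta$ are mutually absolutely continuous, and $D(P\|Q_\theta)<\infty$. For every $\theta$ and every real $r$,
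$$Q_\theta\{(dQ_{\theta'}/dQ_\theta)^r\}\to1\quad\text{as }\theta'\to\theta.$$

Condition (A) allows infinite-dimensional models defined by linear moment restrictions. The continuity in (B) holds, for example, in the interior of an exponential family.

**Theorem 3** (*Partial Bayes Factor*). *Let $T_n$ be poolable. Under (A) or (B),*
$$-n^{-1}\log B_n(\pi)\to K(P,\mathcal Q)\quad\text{almost surely}.$$
*Under (A), a single multiplicative function attains this rate against the whole model:*
$$K(P,\mathcal Q)=\max\{P\log\chi:\ \chi\in\mathrm{Mult}(Q_0),\ Q\chi\le1\text{ for all }Q\in\mathcal Q\}.\tag{4}$$

For two such models, therefore,
$$n^{-1}\log \mathrm{PBF}_{12}\to K(P,\mathcal Q_2)-K(P,\mathcal Q_1)\quad\text{almost surely}.$$
Neither model has to contain $P$. Whenever the two values differ, the partial posterior selects the model with the smaller one.

## 4 A COST FUNCTION WITHOUT A LIKELIHOOD

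Now let the summary be an estimate $\hat\beta\in\mathbb R^p$ obtained from the $p$ equations
$$S_n(b)=\sum_{i\le n}\psi(X_i,b)=0 .$$
Such an estimate is usually not poolable. We keep the notation $P_{[n]}$, $\ell_n$ and $B_n$, with $\hat\beta$ in place of $T_n$.

Let $U$ be a closed ball centered at the true value $\beta_0$. Write $\psi_0=\psi(\cdot,\beta_0)$, $\dot\psi=\partial\psi/\partial b$, and $L(x)=\sup_{b\in U}\|\dot\psi(x,b)\|$. We assume the following.

**(E1)** The estimate is either a root of $S_n$ or a symbol indicating failure. It equals $b$ whenever $b\in U$ is a root at which $S_n'(b)$ is nonsingular.

**(E2)** The function $\psi(x,\cdot)$ is continuously differentiable on $U$. Also $P\psi_0=0$, $PL<\infty$, and $P\dot\psi(\cdot,\beta_0)$ is nonsingular.

**(E3)** For some $m$ there is a nonzero measure $\mu_0\le P^m$ under which $S_m(b)$ has a Lebesgue density, bounded uniformly over $b\in U$.

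Condition (E1) holds for gradients of concave criteria. Condition (E3) asks only for a continuous component. For a sample mean, it says that some convolution power is not singular.

**Theorem 4** (*Evidence in an Estimate*). *Assume (E1)–(E3). If $D(P\|Q)<\infty$ and $Qe^{aL}<\infty$ for some $a>0$, then almost surely*
$$\frac{\ell_n}{n}\to\inf\{D(R\|Q):R\psi_0=0\}=-\inf_\lambda\log Qe^{\lambda^T\psi_0}.\tag{5}$$

To dispense with a likelihood, fix a reference probability measure $\nu$ on $\mathcal X$. Call a distribution *regular* if its $\nu$-density is bounded away from zero and infinity. A candidate model $M$ specifies only a nonempty parameter set $\Theta_M$. It corresponds to the nonparametric class
$$\mathcal Q_M=\{Q\text{ regular}: Q\psi(\cdot,b)=0\text{ for some }b\in\Theta_M\}.$$
This class need not be convex. We require $\Theta_M$ to stay in the interior of the feasible region, in the following sense.

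**(E4)** There is a $c>0$ such that each $b\in\Theta_M$ satisfies $Q^b\psi(\cdot,b)=0$ for some regular $Q^b\ge c\nu$.

Priors that fill $\mathcal Q_M$ always exist. For each $j$, choose a countable $L^1$-dense subset of the members with density in $[1/j,j]$, and give every chosen member positive mass.

Define
$$\mathcal D(b,M)=\inf\{D(R\|Q):\ R\psi(\cdot,b)=0,\ Q\in\mathcal Q_M\}.\tag{6}$$

**Theorem 5** (*The Cost Function*). *Assume (E1)–(E4), and let $\psi_0$, $L$ and $dP/d\nu$ be bounded. For every prior $\pi$ that fills $\mathcal Q_M$, both $-n^{-1}\log B_n(\pi)$ and $\mathcal D(\hat\beta,M)$ converge almost surely to $\mathcal D(\beta_0,M)$. Hence, for two such models,*
$$-2\log\mathrm{PBF}_{12}=2n\mathcal D(\hat\beta,M_1)-2n\mathcal D(\hat\beta,M_2)+o(n)\quad\text{almost surely}.$$

So $2n\mathcal D(\hat\beta,M)$ takes the place of $W(M)$. It depends on the data only through $\hat\beta$, and it is the same for all priors that fill the model.

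## 5 EXAMPLES

### 5.1 Poisson Regression—No Exponential Evidence

Let $z$ be uniform on $[0,1]$ and put $Z=(1,z)^T$. Given $z$ and an independent lognormal effect $\vartheta$ with mean one, let $Y$ be Poisson with mean $\vartheta e^{Z^Tb}$. Call the resulting law $Q_b$, and let $P=Q_{\beta_0}$ have a nonzero slope. The estimating function is $\psi=Z(Y-e^{Z^Tb})$.

Conditions (E1) and (E2) hold with $L$ bounded. For (E3), take two observations with $Y_1=Y_2=0$. The Jacobian determinant of $(z_1,z_2)\mapsto S_2(b)$ is a nonzero multiple of $b_2^2(z_2-z_1)$. It therefore suffices to restrict $(z_1,z_2)$ to a small square off the diagonal. Also $D(P\|Q_b)<\infty$, by comparing the two normal laws of the log Poisson mean.

Consider the wrong model $b_2=0$, and take any intercept $b_1\le\min_z Z^T\beta_0$. The lognormal law has no positive exponential moment, so $Q_be^{\lambda^T\psi_0}=\infty$ unless $\lambda^TZ\le0$ for all $z$. In the latter case
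$$Q_b(\lambda^T\psi_0)=E\{\lambda^TZ\,(e^{b_1}-e^{Z^T\beta_0})\}\ge0 .$$
By Jensen's inequality, the limit (5) is zero.

If the prior charges these intercepts, Lemma 4 of the Appendix gives $B_n=e^{o(n)}$. Every prior has $B_n\le n^2$ eventually. So no model is preferred to this wrong model at an exponential rate, although its Wald cost is of order $n$.

### 5.2 Bounded Means—Reversal of the Ranking

Let $\nu$ be uniform on $[0,1]^2$ and $\psi(x,b)=x-b$. Let $\Theta_{M_j}=\{b\in[0.1,0.9]^2:b_j=1/2\}$ for $j=1,2$. For $b\in[0.1,0.9]^2$,
$$\mathcal D(b,M_j)=b_j\log(2b_j)+(1-b_j)\log\{2(1-b_j)\}.$$
For the lower bound, replace $x_j$ by a Bernoulli variable with mean $x_j$, which cannot increase a divergence. For the upper bound, take product laws that agree in the other coordinate. In coordinate $j$, use mixtures of two fixed regular laws with means near 0 and 1.

Let $P$ have a bounded density, means $(0.6,0.7)$ and standard deviations $(0.05,0.4)$. Then, for all priors that fill the two models,
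$$\{C(M_1)-C(M_2)\}/n\to3.75,\qquad -2n^{-1}\log\mathrm{PBF}_{12}\to-0.124\ldots$$
The Wald cost selects $M_2$, while the partial posterior selects $M_1$.

The Wald statistic reappears as a local approximation when the variance is also part of the summary. On $[0,1]$, let $b=(1/2+\Delta,v)$ consist of the mean and variance. Let $\Theta_M=\{1/2\}\times[v_1,v_2]$, where $0<v_1<v<v_2<1/4$. Then, as $\Delta\to0$,
$$2\mathcal D(b,M)=\Delta^2/v+O(|\Delta|^3).$$
To see this, put $t=\Delta/v$. Every pair in (6) satisfies $D(R\|Q)\ge R\log\{1+t(x-1/2)\}$. Conversely, for regular $R$ one may take $dQ=\{1-t(x-1/2-\Delta)\}\,dR$. Expanding the two logarithms gives the claim.

### 5.3 Unlinked Samples—An Infinite-Dimensional Summary

Let $X=(Y,Z)$, and let $T_n$ list the $Y$-values and the $Z$-values without their pairing. Suppose that $Q$ is equivalent to a product measure and $D(P\|Q)<\infty$. Then
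$$K(P,Q)=\inf\{D(R\|Q):R\text{ has the same two marginals as }P\}.$$

Imitations have these marginals, which gives one inequality. For the other, exchanging $z$ and $z'$ shows that
$$\chi^*(y,z)\chi^*(y',z')=\chi^*(y,z')\chi^*(y',z)\quad\text{almost everywhere}.$$
Hence $\chi^*(y,z)=a(y)a'(z)$. Truncate $\log a$ and $\log a'$ at $\pm k$, and call the sum $h_k$. It lies between 0 and $\log\chi^*$, and $Rh_k=Ph_k$ for every $R$ with the marginals of $P$. If $D(R\|Q)<\infty$, Fatou's lemma gives $D(R\|Q)\ge R\log\chi^*\ge P\log\chi^*$.

### 5.4 A Ratio of Counts—No Constant Limit

Without poolability or (E3), a deterministic rate need not exist. Let $P=(p_1,p_2,p_3)$ be positive, with $p_1/p_2$ irrational. Let $Q$ have first two probabilities $p_1/2$ and $p_2/2$. Take $\hat\beta=N_1/N_2$, where $N_j$ are the cell counts. This estimate satisfies (E1) and (E2).

Put $G=\gcd(N_1,N_2)$. There are only polynomially many frequency vectors, so
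$$\ell_n/n=\min_r D(r\|Q)+o_p(1),$$
where $r$ ranges over frequency vectors with $(r_1,r_2)=(j/G)(N_1,N_2)/n$ for some positive integer $j$. If $G$ is even, which has limiting probability $1/4$, the choice $j=G/2$ makes the minimum $o_p(1)$. If $G$ is odd and at most $g$, then $|j/G-1/2|\ge1/(2g)$, and the minimum stays away from zero.

It remains to check that $G$ is bounded in probability. By unimodality of the binomial laws, outside an exponentially unlikely event, a given $d$ divides both counts with probability at most $(1/d+C/\sqrt n)^2$. Summing gives
$$\Pr(g<G\le\epsilon n)\le2/g+2C^2\epsilon+o(1).$$
Finally, $G>\epsilon n$ confines $\hat\beta$ to a fixed finite set of rationals, an event whose probability tends to zero. Therefore $\ell_n/n$ has no constant limit in probability.

## 6 DISCUSSION

For poolable summaries, the leading term of the evidence is determined by the multiplicative functions of the summary. For the estimating equations of Theorem 5, it is determined by the cost (6). The consistency theorems of Jiang and Liu are unaffected, but their ratios of model probabilities can be wrong by an exponential factor when a model is false.

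Our results concern only the term of order $n$. They do not decide between models with equal rates, such as nested correct models, where the dimension penalty matters. They also do not cover dependent observations or Cox's partial likelihood, whose estimating function is not an i.i.d. sum.

## APPENDIX: PROOFS OF THE THEOREMS

We use the standard properties of divergence: convexity, data processing, the chain rule, Pinsker's inequality, and the inequality $Rf\le D(R\|Q)+\log Qe^f$. The last shows that $P\log^+\chi<\infty$ whenever $D(P\|Q)$ and $Q\chi$ are finite. For an exchangeable law $\rho$ on $\mathcal X^m$ with marginal $R$,
$$D(\rho\|Q^m)=D(\rho\|R^m)+mD(R\|Q).\tag{A.1}$$

We also use the generalized projection theorem (Topsøe, 1979; Csiszár, 1984). If $\mathcal C$ is a convex set of probability measures and $\kappa=\inf_{R\in\mathcal C}D(R\|Q)<\infty$, there is a probability measure $R^*$ such that
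$$D(R\|Q)\ge D(R\|R^*)+\kappa\quad\text{for all }R\in\mathcal C.\tag{A.2}$$
In particular, every minimizing sequence converges to $R^*$ in total variation.

Finally, Markov's inequality and the Borel–Cantelli lemma give
$$Y_n\ge0,\ EY_n\le1\quad\Longrightarrow\quad Y_n\le n^2\text{ eventually, almost surely}.\tag{A.3}$$

In Lemmas 1 and 2, $T_n$ is poolable.

**Lemma 1** (*Shuffling*). *Let $\rho$ be exchangeable on $\mathcal X^m$, with marginal $R$ and $D(\rho\|Q^m)<\infty$. Let $\bar\rho_k$ be obtained from $\rho^k$ by a uniform random permutation of all $km$ coordinates. The law of $T_{km}$ is the same under $\bar\rho_k$ and $\rho^k$, and depends only on the law of $T_m$ under $\rho$. Moreover, $D(\bar\rho_k\|Q^{km})$ is finite, and*
$$\limsup_{k\to\infty}\frac{D(\bar\rho_k\|Q^{km})}{km}\le D(R\|Q).$$

**Lemma 2** (*Multiplicative Limits*). *Let $\rho_n$ have a $Q^n$-density that is a function of $T_n$, and let $R_n$ be its marginal. Suppose that $D(\rho_n\|R_n^n)=o(n)$ and $R_n\to R^*$ in total variation. Then each $m$-dimensional marginal of $\rho_n$ converges in total variation to $(R^*)^m$, and $dR^*/dQ\in\mathrm{Mult}(Q)$.*

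**Lemma 3** (*Separation*). *Let $V\subset[0,\infty)^k$ be nonempty, convex, and closed under increasing any coordinate. If $(c,\dots,c)\notin V$ and $c'<c$, there is a strictly positive probability vector $w$ with $w^Ty\ge c'$ on $V$.*

**Lemma 4** (*Averaging over a Prior*). *The following hold for any summary.*

*(i) For a nonnegative function $F$ of the summary, $E_P\{B_n(\pi)F\}\le\int Q^nF\,\pi(dQ)$.*

*(ii) Suppose that $\pi$ charges a set on which $P\ll Q$ and $\limsup\ell_n(Q)/n\le\gamma$ almost surely. Then $\liminf n^{-1}\log B_n(\pi)\ge-\gamma$ almost surely.*

*(iii) Let $P$ and $R$ have bounded densities with respect to $Q_1$, and let $\epsilon>0$. If $D(Q_1\|Q)$ is small enough, then $D(P\|Q)<\infty$ and $D(R\|Q)\le D(R\|Q_1)+\epsilon$.*

**Proof of Lemma 1:**

The claims about $T_{km}$ follow from poolability, and finiteness follows from convexity.

Put $n=km$ and fix $\epsilon>0$. Given a partition of $\mathcal X$ into $J$ cells, let a superscript $\circ$ denote the law of the cell labels. Divergence is the increasing limit of its restrictions along a generating sequence of finite partitions. So we can choose the partition with
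$$D(\rho\|Q^m)-D(\rho^\circ\|(Q^\circ)^m)<\epsilon .$$

For $\sigma\ll Q^n$, define $\sigma'$ by drawing labels from $\sigma^\circ$ and then drawing the coordinates independently from $Q$ conditioned on their cells. The chain rule gives
$$D(\sigma\|Q^n)=D(\sigma^\circ\|(Q^\circ)^n)+D(\sigma\|\sigma').$$
The map $\sigma\mapsto\sigma'$ is linear and commutes with products and permutations. By convexity,
$$D(\bar\rho_k\|\bar\rho_k')\le kD(\rho\|\rho')<k\epsilon .$$

Both $\bar\rho_k^\circ$ and $(Q^\circ)^n$ are exchangeable. Their divergence therefore equals the divergence between the corresponding laws of the frequency vector $\hat r$. Under $(Q^\circ)^n$, a frequency vector $r$ has probability at least $(n+1)^{-J}e^{-nD(r\|Q^\circ)}$. Hence
$$D(\bar\rho_k^\circ\|(Q^\circ)^n)\le nE_{\rho^k}D(\hat r\|Q^\circ)+J\log(n+1).$$
By the law of large numbers for the blocks, $\hat r\to R^\circ$. The function $D(\cdot\|Q^\circ)$ is bounded and continuous on the vectors supported by $Q^\circ$. So the expectation tends to $D(R^\circ\|Q^\circ)\le D(R\|Q)$. Let $\epsilon\to0$. $\square$

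**Proof of Lemma 2:**

Let $\rho_{n,m}$ be the $m$-dimensional marginal. Divergence from a product measure is superadditive over disjoint blocks, so
$$\lfloor n/m\rfloor D(\rho_{n,m}\|R_n^m)\le D(\rho_n\|R_n^n)=o(n).$$
Pinsker's inequality gives the first claim.

If $f_n(T_n)$ is the density of $\rho_n$, then the density of $\rho_{n,m}$ is
$$\int f_n[\Phi_{m,n-m}\{T_m(x),T_{n-m}(y)\}]\,Q^{n-m}(dy).$$
This is a function of $T_m(x)$. Such functions form a closed subspace of $L^1(Q^m)$, which must therefore contain $\prod_{i\le m}(dR^*/dQ)(x_i)$. $\square$

**Proof of Lemma 3:**

Separate the point from $V$ by a hyperplane. Its normal is nonnegative, because $V$ is closed under increases. This gives a probability vector $w_0$ with $w_0^Ty\ge c$ on $V$. Since $V$ lies in the nonnegative orthant, it suffices to mix $w_0$ with a small multiple of the uniform vector. $\square$

**Proof of Lemma 4:**

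Part (i) follows from the definition of $B_n$.

For (ii), call the set $V$. The summary space is countably generated, so the likelihood ratios have jointly measurable versions, and $B_n\ge\int_Ve^{-\ell_n(Q)}\pi(dQ)$. Let $\gamma'>\gamma$. By Fubini's theorem, almost surely $e^{n\gamma'-\ell_n(Q)}\to\infty$ for $\pi$-almost every $Q\in V$. Fatou's lemma gives $e^{n\gamma'}B_n\to\infty$.

For (iii), put $\delta=D(Q_1\|Q)$. The negative part of $\log(dQ_1/dQ)$ has $Q_1$-integral at most the total variation distance. Hence $Q_1\log^+(dQ_1/dQ)\le\delta+\sqrt\delta$. If $R\le CQ_1$, it follows that
$$D(R\|Q)\le D(R\|Q_1)+C(\delta+\sqrt\delta).$$
The same bound applies to $P$. $\square$

**Proof of Theorem 1:**

Put $D_n=D(P_{[n]}\|Q_{[n]})\le nD(P\|Q)$. By poolability and data processing, $D_n$ is subadditive. So $D_n/n\to\kappa=\inf_mD_m/m$.

*Step 1: the primal formula.* Let $\mathcal C$ consist of the imitations $R$ with $D(R\|Q)<\infty$. By (A.1), these are exactly the marginals of exchangeable laws $\rho$ that give $T_m$ the law $P_{[m]}$ and have $D(\rho\|Q^m)<\infty$. The set $\mathcal C$ contains $P$. It is convex, because two such laws can be shuffled to a common block size and then mixed.

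For such a $\rho$, the summary has law $P_{[km]}$ under $\bar\rho_k$. Thus $D_{km}\le D(\bar\rho_k\|Q^{km})$, and Lemma 1 gives $\kappa\le K(P,Q)$.

Conversely, let $\rho_n=e^{\ell_n}Q^n$. This is the law of the simulated sample in (iii). It is exchangeable, gives $T_n$ the law $P_{[n]}$, and has $D(\rho_n\|Q^n)=D_n$. So its marginal $R_n$ lies in $\mathcal C$, and (A.1) gives
$$K(P,Q)\le D(R_n\|Q)=\frac{D_n}{n}-\frac{D(\rho_n\|R_n^n)}{n}.$$
It follows that $\kappa=K(P,Q)$, that $R_n$ is a minimizing sequence, and that $D(\rho_n\|R_n^n)=o(n)$.

*Step 2: a multiplicative function.* By (A.2), $R_n\to R^*$ in total variation. Lemma 2 shows that $\chi^*=dR^*/dQ$ is multiplicative, and gives the convergence in (iii). Taking $R=P$ in (A.2),
$$P\log\chi^*=D(P\|Q)-D(P\|R^*)\ge\kappa.\tag{A.4}$$

*Step 3: almost sure bounds.* Let $\chi\in\mathrm{Mult}(Q)$ with $Q\chi\le1$. Since $\prod_i\chi(X_i)$ is a function of $T_n$,
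$$E_P\Big\{e^{-\ell_n}\prod_{i\le n}\chi(X_i)\Big\}\le(Q\chi)^n\le1 .$$
By (A.3) and the strong law, $\liminf\ell_n/n\ge P\log\chi$.

Next fix $m$. Divide the sample into $\lfloor n/m\rfloor$ blocks of size $m$ and fewer than $m$ single observations. Let $\Lambda_n$ be the sum of the log likelihood ratios of their summaries. These summaries determine $T_n$, so
$$E_Pe^{\ell_n-\Lambda_n}\le E_Qe^{\ell_n}=1 .$$
By (A.3) and the strong law, $\limsup\ell_n/n\le D_m/m$. Therefore, almost surely,
$$P\log\chi\le\liminf\ell_n/n\le\limsup\ell_n/n\le\kappa .$$
By (A.4), equality holds throughout for $\chi=\chi^*$. $\square$

**Proof of Theorem 2:**

Call the right side of (3) $c^*$. For each admissible $g$, the sum $\sum_ig(X_i)$ is a function of $T_n$, and
$$P^n\Big\{\sum_i g(X_i)\le0\Big\}\le(Pe^{-(1-\alpha)g})^n,\qquad Q^n\Big\{\sum_i g(X_i)>0\Big\}\le(Qe^{\alpha g})^n .$$
Hence $\liminf-n^{-1}\log e_n\ge c^*$, and the last claim of the theorem holds.

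Call $(R,R')$ a *matched pair* if they are the marginals of exchangeable laws $\rho,\rho'$ on some $\mathcal X^m$ that give $T_m$ the same law, with $D(\rho\|P^m)$ and $D(\rho'\|Q^m)$ finite. By shuffling and mixing, the matched pairs form a convex set. Taking infima over this set, define
$$c_0=\inf\max\{D(R\|P),D(R'\|Q)\},\qquad\kappa_\alpha=\inf\{\alpha D(R\|P)+(1-\alpha)D(R'\|Q)\}.$$
Lemma 3 gives $c_0\le\sup_{0<\alpha<1}\kappa_\alpha$. It remains to prove the two inequalities below.

*Step 1: $\limsup-n^{-1}\log e_n\le c_0$.* Fix a matched pair. Let $\tau_k$ be the common law of $T_{km}$ under $\rho^k$ and $(\rho')^k$. Apply Theorem 1(i) on the sample space $\mathcal X^m$ to $\rho$ and $P^m$, and then to $\rho'$ and $Q^m$. Bound the two limits by Lemma 1.

For any $\gamma>\max\{D(R\|P),D(R'\|Q)\}$, we find that $d\tau_k/dP_{[km]}$ and $d\tau_k/dQ_{[km]}$ are both at most $e^{km\gamma}$, with $\tau_k$-probability tending to one. Therefore
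$$e_{km}=\int\min(dP_{[km]},dQ_{[km]})\ge\{1-o(1)\}e^{-km\gamma}.$$
The other sample sizes follow from $e_{n+1}\ge e_ne_1$ and $e_1>0$.

*Step 2: $\kappa_\alpha\le c^*$.* Let
$$a_n=\min_\tau\{\alpha D(\tau\|P_{[n]})+(1-\alpha)D(\tau\|Q_{[n]})\}.$$
The minimum is finite, and is attained at $d\tau_n^*\propto(dP_{[n]})^\alpha(dQ_{[n]})^{1-\alpha}$. The sequence $a_n$ is subadditive, and Lemma 1 gives $\lim a_n/n\le\kappa_\alpha$.

Define
$$\rho_n=\frac{d\tau_n^*}{dP_{[n]}}(T_n)\,P^n,\qquad\rho_n'=\frac{d\tau_n^*}{dQ_{[n]}}(T_n)\,Q^n .$$
Their marginals $(R_n,R_n')$ are matched, and $a_n=\alpha D(\rho_n\|P^n)+(1-\alpha)D(\rho_n'\|Q^n)$. By (A.1), these pairs form a minimizing sequence for $\kappa_\alpha$, and both $D(\rho_n\|R_n^n)$ and $D(\rho_n'\|(R_n')^n)$ are $o(n)$.

Apply (A.2) on two disjoint copies of $\mathcal X$, carrying masses $\alpha$ and $1-\alpha$. Together with Lemma 2, it gives multiplicative $u$ and $v$ with $Pu=Qv=1$ such that
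$$\alpha R\log u+(1-\alpha)R'\log v\ge\kappa_\alpha\quad\text{for every matched pair}.$$
We may take $R=R'$ to be $\min(P,Q)$, restricted to any set of positive measure and normalized. It follows that $u^\alpha v^{1-\alpha}\ge e^{\kappa_\alpha}$ almost everywhere. Then $g=\log(v/u)$ is admissible, and
$$e^{-(1-\alpha)g}\le e^{-\kappa_\alpha}u,\qquad e^{\alpha g}\le e^{-\kappa_\alpha}v .$$
Integrating gives $c^*\ge\kappa_\alpha$. $\square$

**Proof of Theorem 3:**

Write $\kappa=K(P,\mathcal Q)$.

*Case (A), Step 1: finitely many constraints.* Let $\mathcal Q_+$ consist of the members of $\mathcal Q$ that are bounded below by a positive multiple of $Q_0$. Replacing $Q$ by $(1-\epsilon)Q+\epsilon Q_0$ increases (1) by at most $-\log(1-\epsilon)$. So $\kappa$ is also the infimum over $\mathcal Q_+$. Put
$$\mathcal S=\{\chi\in\mathrm{Mult}(Q_0):\ Q_0\chi<\infty,\ P\log\chi\ge\kappa\}.$$
By Theorem 1, each $Q\in\mathcal Q_+$ has some $\chi\in\mathcal S$ with $Q\chi\le1$.

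Fix $Q_1,\dots,Q_k\in\mathcal Q$. Let $V$ be the set of finite vectors that dominate $(Q_0\chi,\dots,Q_k\chi)$ for some $\chi\in\mathcal S$. The class $\mathcal S$ is closed under weighted geometric means, and these are bounded by arithmetic means. Hence $V$ is convex.

Every strictly positive mixture of $Q_0,\dots,Q_k$ lies in $\mathcal Q_+$. So for every strictly positive probability vector $w$, some $y\in V$ has $w^Ty\le1$. By Lemma 3, $V$ contains $(c,\dots,c)$ for every $c>1$.

*Step 2: compactness.* We claim that
$$\Xi=\{\sqrt\chi:\chi\in\mathcal S,\ Q_0\chi\le2\}$$
is weakly compact in the separable space $L^2(Q_0)$. It is bounded. Suppose that $\xi_j\in\Xi$ converges weakly to $\xi$. Testing against product functions shows that $\xi_j^{\otimes m}\to\xi^{\otimes m}$ weakly in $L^2(Q_0^m)$. Functions of $T_m$ form a weakly closed subspace, so $\xi$ and $\xi^2$ are multiplicative.

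The set $\{\xi\ge0:P\log\xi\ge\kappa/2\}$ is convex. It is also norm closed. Indeed, a norm convergent sequence has an almost everywhere convergent subsequence dominated by some $F\in L^2(Q_0)$, and $P\log^+F<\infty$ permits Fatou's lemma. This set is therefore weakly closed, which proves the claim.

For $Q\in\mathcal Q$ and $1<c\le2$, the sets $\{\xi:Q\xi^2\le c\}$ are likewise convex and norm closed. By Step 1, their intersections with $\Xi$ have the finite intersection property. Hence some $\chi\in\mathcal S$ satisfies $Q\chi\le1$ for all $Q\in\mathcal Q$. By (2), applied on $\mathcal Q_+$, no multiplicative function satisfying these constraints has $P\log\chi>\kappa$. This proves (4).

*Step 3: the marginal likelihood.* By truncating $\chi$, the inequality $Q\chi\le1$ extends to the total variation closure of $\mathcal Q$. Members of the closure are dominated by $Q_0$. Lemma 4(i) therefore gives $E_P\{B_n\prod_i\chi(X_i)\}\le1$. By (A.3), $\limsup n^{-1}\log B_n\le-\kappa$.

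For the converse, choose $Q_1\in\mathcal Q_+$ with $K(P,Q_1)<\kappa+\epsilon$. Since $dP/dQ_1$ is bounded, each imitation $R_n$ constructed in the proof of Theorem 1 has a bounded $Q_1$-density. Fix one with $D(R_n\|Q_1)<\kappa+\epsilon$. By Lemma 4(iii), we have $D(P\|Q)<\infty$ and $K(P,Q)\le\kappa+2\epsilon$ on a set of positive prior probability. Theorem 1 and Lemma 4(ii) finish this case.

*Case (B).* Fix $r>1$ and $\epsilon>0$, and put $a=1-1/r$. Let $\chi_\theta$ attain (2) for $Q_\theta$. By Hölder's inequality,
$$Q_{\theta'}(\chi_\theta^a)\le[Q_\theta\{(dQ_{\theta'}/dQ_\theta)^r\}]^{1/r}\le e^\epsilon$$
for $\theta'$ in a neighborhood of $\theta$. By Lemma 4(i) and (A.3), this neighborhood contributes at most $\exp\{n\epsilon-na\kappa+o(n)\}$ to $B_n$. Take a finite cover, and then let $\epsilon\to0$ and $r\to\infty$. This gives $\limsup n^{-1}\log B_n\le-\kappa$.

Conversely, choose $\theta$ and an imitation $R$ with $D(R\|Q_\theta)<\kappa+\epsilon$. Then
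$$D(R\|Q_{\theta'})\le(1+1/r)D(R\|Q_\theta)+r^{-1}\log Q_\theta\{(dQ_{\theta'}/dQ_\theta)^{-r}\}.$$
For large $r$, the right side is below $\kappa+2\epsilon$ on a neighborhood of $\theta$. Apply Theorem 1 and Lemma 4(ii). $\square$

**Proof of Theorem 4:**

We use the following consequence of the contraction principle. Let $A$ be a matrix with least singular value $s>0$, and let $N>0$. Suppose that $\|S_n'-NA\|\le Ns/2$ on the closed ball with center $b$ and radius $2|S_n(b)|/(Ns)$. Then that ball contains a root with nonsingular derivative. If the ball lies in $U$, this root is $\hat\beta$ by (E1). With (E2) and the strong law, this shows that $\hat\beta\to\beta_0$ almost surely.

*Step 1: the two expressions in (5) agree.* Put $I(y)=\inf\{D(R\|Q):R\psi_0=y\}$. By (E3), no nonzero linear combination of the components of $\psi_0$ is $P$-almost surely constant. So the vectors $P(h\psi_0)$, with $h$ bounded and $Ph=0$, fill $\mathbb R^p$.

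Using the laws $(1+h)P$, we see that the convex function $I$ is finite near zero, and hence continuous there. Its convex conjugate is $\log Qe^{\lambda^T\psi_0}$. Therefore $I(0)=-\inf_\lambda\log Qe^{\lambda^T\psi_0}$.

*Step 2: the lower bound.* If $|\hat\beta-\beta_0|\le\zeta$ with $\zeta$ small, then $|S_n(\beta_0)|\le\zeta\sum_iL(X_i)$. So, for every $\lambda$,
$$Q^n(|\hat\beta-\beta_0|\le\zeta)\le\{Q\exp(\lambda^T\psi_0+|\lambda|\zeta L)\}^n.\tag{A.5}$$
The left side bounds $E_P[e^{-\ell_n}1\{|\hat\beta-\beta_0|\le\zeta\}]$.

Replace $\lambda$ by $t\lambda$, with $0<t<1$. By Hölder's inequality and the exponential moment of $L$, the upper limit of the expression in braces as $\zeta\to0$ is at most $(Qe^{\lambda^T\psi_0})^t$. Apply (A.3), let $t\to1$, and optimize over $\lambda$. This gives $\liminf\ell_n/n\ge I(0)$.

*Step 3: blocks with a density bounded below.* Restrict $\mu_0$ to a set on which $|\psi_0|$, $L$ and $dP/dQ$ are bounded in every coordinate, and normalize it. The result is a probability measure $\mu_1\le CQ^m$. Under $\mu_1$, the densities $f_b$ of $S_m(b)$ are uniformly bounded and supported in a fixed ball.

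Within that ball, for any phase $\varphi$, the set where $t^Ty-\varphi$ is within $\eta\min(|t|,1)$ of $2\pi\mathbb Z$ has volume $O(\eta)$. Hence the characteristic functions satisfy
$$|\hat f_b(t)|\le1-c\min(|t|^2,1),\qquad\int|\hat f_b|^2\le C,$$
uniformly in $b$. Fourier inversion now gives the local central limit theorem for $f_b^{*j}$, uniformly in $b$. For a fixed large $j$, these densities are thus bounded below on balls of radius 4 about their means. The means are continuous in $b$.

Shrink $U$, put $m'=jm$, and let $\mu$ be a small multiple of $\mu_1^j$, so that $\mu\le Q^{m'}$. There is then a point $y_0$ such that, under $\mu$, the density of $S_{m'}(b)$ is bounded below on $\{|y-y_0|\le3\}$, uniformly over $b\in U$. It follows that, for some $c_1\in(0,1)$,
$$\text{under }\mu^k,\ S_{km'}(b)\text{ has density at least }c_1^k\text{ on }\{|y-ky_0|\le2k\}.\tag{A.6}$$
To see this, write the $i$th summand in the convolution integral as $y/k+u_i-u_{i-1}$, with $u_0=u_k=0$, and integrate only over $|u_i|\le1/2$.

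*Step 4: the density of $\hat\beta$ under $Q$.* Fix $\epsilon>0$. Choose $R_0$ with $R_0\psi_0=0$ and $D(R_0\|Q)<I(0)+\epsilon$. Every law with finite divergence from $Q$ integrates $L$. We may assume that $A=R_0\dot\psi(\cdot,\beta_0)$ is nonsingular. Indeed, along the segment from $R_0$ to $P$, its determinant is a polynomial that is nonzero at $P$. Let $s$ be the least singular value of $A$.

By Step 1, there are $\eta>0$ and $R_1$ with $D(R_1\|Q)<\infty$ and $R_1\psi_0=-\eta y_0$. For small $\delta>0$, put
$$R=(1-\delta/\eta)R_0+(\delta/\eta)R_1 .$$
Then $R\psi_0=-\delta y_0$, $D(R\|Q)<I(0)+2\epsilon$, and $\|R\dot\psi(\cdot,\beta_0)-A\|<s/8$.

Write $n=km'+N$ with $k/N\to\delta$. For $\zeta$ small enough, the law of large numbers shows that the event $G_N\subset\mathcal X^N$ defined by the following conditions has $R^N$-probability tending to one:

- $|S_N(b)+ky_0|\le k$ whenever $|b-\beta_0|\le\zeta$;
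- $\|S_N'(b)-NA\|\le Ns/4$ whenever $|b-\beta_0|\le2\zeta$;
- $\sum_{i\le N}\log(dR/dQ)(X_i)\le N\{I(0)+2\epsilon\}$.

Hence $Q^N(G_N)\ge\frac12e^{-n\{I(0)+2\epsilon\}}$ for large $n$.

Consider the measure $Q^N|_{G_N}\times\mu^k\le Q^n$. Since $L$ is bounded on the $\mu$-blocks, they change $S_n'$ by at most $Ns/4$ when $\delta$ is small. Let $|b-\beta_0|\le\zeta$, and let $v(t)$ be the volume of a ball of small radius $t$. By (A.6), this measure gives the event $|S_n(b)|\le t$ mass at least $a_nv(t)$, where
$$a_n=\tfrac12c_1^ke^{-n\{I(0)+2\epsilon\}} .$$
On that event, the contraction principle gives $|\hat\beta-b|\le2t/(Ns)\le t$ for large $n$. By Lebesgue differentiation, $Q_{[n]}$ dominates $a_n$ times Lebesgue measure on $\{|b-\beta_0|<\zeta\}$.

*Step 5: the upper bound.* Let $w>0$ be the mass of $\mu_0$. In each block of size $m$, write $P^m=\mu_0+(P^m-\mu_0)$, and expand according to the first block drawn from $\mu_0$. This splits $P^n$ into a remainder of mass $(1-w)^{\lfloor n/m\rfloor}$ and a main part. Under the main part, $S_n(b)$ has a density bounded uniformly in $n$ and $b\in U$.

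Let $H_n=\{\sum_iL(X_i)\le n(PL+1)\}$. On $H_n$, if $b,\hat\beta\in U$ and $|\hat\beta-b|\le t$, then $|S_n(b)|\le n(PL+1)t$. Therefore, under the main part restricted to $H_n$, the estimate has density at most $Cn^p$ in the interior of $U$.

For $\gamma>I(0)+2\epsilon+\delta|\log c_1|$, put
$$A_n=\{b:|b-\beta_0|<\zeta,\ (dP_{[n]}/dQ_{[n]})(b)>e^{n\gamma}\}.$$
Then $Q_{[n]}(A_n)\le e^{-n\gamma}$. By Step 4, the volume of $A_n$ is at most $e^{-n\gamma}/a_n$. Consequently
$$P^n(H_n,\ \hat\beta\in A_n)\le Cn^pe^{-n\gamma}/a_n+(1-w)^{\lfloor n/m\rfloor},$$
which is summable. Almost surely, $H_n$ and $|\hat\beta-\beta_0|<\zeta$ hold eventually. So $\limsup\ell_n/n\le\gamma$. Let $\delta\to0$ and then $\epsilon\to0$. $\square$

**Proof of Theorem 5:**

Write $\psi_b=\psi(\cdot,b)$ and $\kappa=\mathcal D(\beta_0,M)$.

*Step 1: continuity of the cost.* For each unit vector $e$, the function $e^T\psi_0$ is nonconstant with mean zero under $P$. Hence $\nu\{(e^T\psi_0)^+\}>0$. By compactness of the sphere and boundedness of $L$, there are $\eta>0$ and a neighborhood $U_1$ of $\beta_0$ such that
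$$\nu e^{\lambda^T\psi_b}\ge\eta|\lambda|\quad\text{for all }\lambda\text{ and all }b\in U_1 .$$

Let $0<\epsilon<1$ and $Q\ge\epsilon c\nu$. Then $\lambda\mapsto Qe^{\lambda^T\psi_b}$ attains its minimum at a point with $|\lambda|\le C_\epsilon=1/(\epsilon c\eta)$. The tilted law $R\propto e^{\lambda^T\psi_b}Q$ has a bounded $Q$-density and satisfies $R\psi_b=0$. It minimizes $D(\cdot\|Q)$ under this constraint, with value $-\log Qe^{\lambda^T\psi_b}$.

Let $\mathcal D_\epsilon(b)$ be the infimum (6) restricted to $Q\ge\epsilon c\nu$. The bound on $\lambda$ makes it Lipschitz on $U_1$. By (E4), each $Q\in\mathcal Q_M$, with parameter $b'$ say, can be replaced by $(1-\epsilon)Q+\epsilon Q^{b'}\in\mathcal Q_M$. Thus
$$\mathcal D(b,M)\le\mathcal D_\epsilon(b)\le\mathcal D(b,M)-\log(1-\epsilon).$$
So $\mathcal D(\cdot,M)$ is continuous on $U_1$, and $\mathcal D(\hat\beta,M)\to\kappa$ almost surely.

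*Step 2: the upper bound on $B_n$.* The same replacement shows that every $Q\in\mathcal Q_M$ satisfies
$$\min_{|\lambda|\le C_\epsilon}Qe^{\lambda^T\psi_0}\le e^{-\kappa}/(1-\epsilon).$$
Since $\psi_0$ is bounded, this extends to the total variation closure. By (A.5) and Lemma 4(i),
$$E_P[B_n1\{|\hat\beta-\beta_0|\le\zeta\}]\le\left\{\frac{\exp(-\kappa+C_\epsilon\zeta\sup L)}{1-\epsilon}\right\}^n .$$
Apply (A.3), and let $\zeta\to0$ and then $\epsilon\to0$. This gives $\limsup n^{-1}\log B_n\le-\kappa$.

*Step 3: the lower bound on $B_n$.* Choose $Q_1\in\mathcal Q_M$ whose optimal tilt $R$ at $\beta_0$ has $D(R\|Q_1)<\kappa+\epsilon$. Both $R$ and $P$ have bounded $Q_1$-densities. By Lemma 4(iii) and Theorem 4, $\lim\ell_n(Q)/n\le\kappa+2\epsilon$ on a set of positive prior probability. Lemma 4(ii) gives $\liminf n^{-1}\log B_n\ge-\kappa-2\epsilon$. Let $\epsilon\to0$. $\square$
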